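# A Short Proof for Offline Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Zhan, Uehara, Kallus, Lee and Sun (2023). The theorem says that pessimistic planning over a likelihood confidence set competes with every policy that the offline preference data cover. Our proof rests on a one-sided observation: a wrong reward overestimates the probability of one of the two preference labels, and its upper bracket overestimates that label by at least as much. The bracket therefore inherits the full error of the reward, and the usual passage through Hellinger distance, total variation and the triangle inequality is unnecessary. One application of Markov's inequality then gives the guarantee, with explicit constants, for general link functions and reward classes. We also show that the original statement needs a correction in one degenerate case, where a single bracket suffices and the confidence level tends to zero.

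## 1 Introduction

In preference-based reinforcement learning (PbRL), the learner is told which of two trajectories is better and never sees a numerical reward (Christiano et al., 2017). In the offline version these comparisons are fixed in advance, so they may say little about many policies. Zhan et al. (2023) proposed the algorithm FREEHAND for this problem. Their Theorem 1 shows that it competes with any covered policy at rate $N^{-1/2}$, for a general reward class measured by its bracketing number.

In this work, we revisit the proof of that theorem. Its planning part is brief, and the difficulty lies in the analysis of maximum likelihood estimation (MLE). The original argument uses two probabilistic lemmas, one to place the true reward in the confidence set and another to bound the size of the set. The second and harder lemma is quoted from earlier work. Our contributions are the following:

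- We prove the theorem for the same algorithm, assumptions, bracketing number and concentrability coefficient. The only tools are the mean value theorem, Markov's inequality and a union bound.
- We remove the step that transfers a distance bound from a bracket back to the models inside it. A monotonicity argument, Eq. (4), takes its place, so an infinite reward class is as easy to treat as a finite one.
- We obtain the original bound with $c_{\mathrm{MLE}}=4$ and $c=32$, unless the bracketing number is one and $\delta>1/2$. In that remaining case no universal constants make the original statement true, and our theorem supplies a corrected form.

## 2 Related Work

**Offline PbRL.** The setting, the algorithm and the theorem are due to Zhan et al. (2023), who built on the linear analysis of Zhu et al. (2023). Our planning step is theirs, and it is the standard pessimism argument of offline RL (Xie et al., 2021; Uehara and Sun, 2021). Liu et al. (2024), Kang and Oh (2025) and Ren and Xie (2026) analyze different algorithms, in which a penalty replaces the confidence set.

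**Analysis of MLE.** Applying Markov's inequality to the square root of a likelihood ratio is classical, and so is dominating likelihoods by upper brackets (Barron and Cover, 1991; Wong and Shen, 1995; Zhang, 2006). We use both ideas. For finite classes they lead quickly to inequalities like our Lemma 1; see Agarwal et al. (2020) and, for preferences, Xie et al. (2024, Lemma C.6). Bracketing versions appear in Liu et al. (2022), Zhan et al. (2022), Ge et al. (2023), Huang et al. (2023) and Tiapkin et al. (2023). The closest statements to Lemma 1 are Liu et al. (2022, Proposition 14), Liu et al. (2024, Lemma B.1) and Chen et al. (2025, Proposition 8), which we discuss in Section 4.2.

What we add is the one-sided treatment of the bracket, which we have not seen used for this purpose. It is in the spirit of the identity of Scheffé (1947), by which total variation is determined by the outcomes that one distribution overestimates.

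## 3 Preliminaries

We recall the setting of Zhan et al. (2023). All functions are assumed measurable.

**Markov decision processes.** Fix an episodic Markov decision process with horizon $H$ and known dynamics. A reward is a function $r$ of the whole trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, and $r^\star$ denotes the true one. Let $\Pi$ be the set of history-dependent policies, and write $J(\pi;r)=\mathbb E_{\tau\sim\pi}[r(\tau)]$.

**Offline preference data.** The dataset $\mathcal D$ consists of $N$ i.i.d. samples $(x^n,o^n)$. Here $x=(\tau^0,\tau^1)\sim\mu_0\otimes\mu_1$ is a pair of trajectories and $o\in\{0,1\}$ is a label. Given an increasing link $\Phi:\mathbb R\to[0,1]$, each reward defines a label distribution

$$
P_r(1\mid x)=\Phi\big(r(\tau^1)-r(\tau^0)\big),\qquad P_r(0\mid x)=1-P_r(1\mid x).
$$

**Assumption 1 (Preference model).** Given $x$, the label has distribution $P_{r^\star}(\cdot\mid x)$.

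The labels depend only on reward differences, so we measure the error of $r$ by

$$
\Delta_r(x)=\big(r(\tau^1)-r(\tau^0)\big)-\big(r^\star(\tau^1)-r^\star(\tau^0)\big),\qquad
\|\Delta_r\|^2=\mathbb E_{x\sim\mu_0\otimes\mu_1}\big[\Delta_r(x)^2\big].
$$

**General function approximation.** The learner is given a reward class $\mathcal G$, whose size is measured as follows.

**Definition 1 (Bracketing number).** An $\epsilon$-bracket is a pair of functions $f\le g$ with $\sum_o\big(g(o\mid x)-f(o\mid x)\big)\le\epsilon$ for every $x$. It contains $P_r$ if $f\le P_r\le g$ everywhere. The bracketing number $\mathcal N_{\mathcal G}(\epsilon)$ is the least number of $\epsilon$-brackets that together contain $P_r$ for all $r\in\mathcal G$.

Throughout, we write $M=\mathcal N_{\mathcal G}(1/N)$.

## 4 Trajectory-Based Comparison with Known Transition

We first recall the algorithm, then state its guarantee and compare our proof with earlier ones.

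### 4.1 Algorithm

Let $\ell(r)=\sum_{n=1}^N\log P_r(o^n\mid x^n)$ be the log-likelihood. For a reference trajectory distribution $\mu_{\mathrm{ref}}$, let

$$
V(\pi,r)=J(\pi;r)-\mathbb E_{\tau\sim\mu_{\mathrm{ref}}}[r(\tau)].
$$

As in the original paper, the optima below are taken to be attained.

> **Algorithm 1: FREEHAND (Zhan et al., 2023)**
>
> 1. **Input:** data $\mathcal D$, slackness $\zeta$, reference distribution $\mu_{\mathrm{ref}}$.
> 2. **MLE:** $\hat r\in\arg\max_{r\in\mathcal G}\ell(r)$.
> 3. **Confidence set:** $\mathcal R=\{r\in\mathcal G:\ell(r)\ge\ell(\hat r)-\zeta\}$.
> 4. **Planning:** return $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{r\in\mathcal R}V(\pi,r)$.

### 4.2 Analysis

The guarantee depends on how well the data cover a target policy $\pi_{\mathrm{tar}}$.

**Definition 2 (Concentrability coefficient).** Let $C(\pi_{\mathrm{tar}})$ be the least $C\ge0$ such that

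$$
\mathbb E_{\tau^0\sim\pi_{\mathrm{tar}},\,\tau^1\sim\mu_{\mathrm{ref}}}\big[\Delta_r(\tau^0,\tau^1)\big]\le C\,\|\Delta_r\|\qquad\text{for all }r\in\mathcal G,
$$

and let $C(\pi_{\mathrm{tar}})=\infty$ if there is none.

This is the coefficient $C_r(\mathcal G,\pi_{\mathrm{tar}},\mu_{\mathrm{ref}})$ of Zhan et al. (2023), written without a quotient. The left side equals $V(\pi_{\mathrm{tar}},r^\star)-V(\pi_{\mathrm{tar}},r)$.

**Assumption 2 (Realizability).** The class $\mathcal G$ contains $r^\star$.

**Assumption 3 (Boundedness).** Every $r\in\mathcal G$ takes values in $[0,r_{\max}]$.

Set $\kappa=\big(\inf_{|t|\le r_{\max}}\Phi'(t)\big)^{-1}$. We take $M$, $\kappa$ and $C(\pi_{\mathrm{tar}})$ to be finite, since otherwise there is nothing to prove.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\delta\in(0,1]$, and run Algorithm 1 with any $\zeta\ge2\log(M/\delta)+1$. With probability at least $1-\delta$, every $\pi_{\mathrm{tar}}\in\Pi$ satisfies*

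$$
J(\pi_{\mathrm{tar}};r^\star)-J(\hat\pi;r^\star)\le C(\pi_{\mathrm{tar}})\,\kappa\sqrt{8\zeta/N}.\tag{1}
$$

*In particular, suppose that $M\ge2$ or $\delta\le1/2$, and let $\zeta=c_{\mathrm{MLE}}\log(M/\delta)$ with any $c_{\mathrm{MLE}}\ge4$. Then, with $c=8c_{\mathrm{MLE}}$ and with probability at least $1-\delta$,*

$$
J(\pi_{\mathrm{tar}};r^\star)-J(\hat\pi;r^\star)\le\sqrt{\frac{c\,C(\pi_{\mathrm{tar}})^2\,\kappa^2\log(M/\delta)}{N}}.\tag{2}
$$

Eq. (2) is the bound in Theorem 1 of Zhan et al. (2023). The complete proof is in Appendix A, and Section 4.3 treats the case $M=1$, $\delta>1/2$.

**Comparison with Zhan et al. (2023).** Their proof first bounds the likelihood ratio to show that $r^\star\in\mathcal R$. It then quotes a total variation bound from Liu et al. (2022, Proposition 14) and Zhan et al. (2022, Lemma 9). The argument behind that bound has three further stages:

1. a second tail bound, obtained by decoupling with a tangent sample;
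2. a Cauchy–Schwarz conversion from Hellinger distance to total variation for the unnormalized bracket;
3. a triangle inequality that returns from the bracket to the model, with an error term to absorb.

In our proof, one tail bound gives both properties of $\mathcal R$, and it needs only independence. The last two stages are replaced by the single line (4). The distance between a bracket and a model is never estimated, and the width of the bracket enters only through its total mass.

**Comparison with covering arguments.** Liu et al. (2024, Lemma B.1) and Chen et al. (2025, Proposition 8) also use a single likelihood inequality. They establish it on a finite net, and must then control the change in both the log-likelihood and the Hellinger distance when moving off the net. Our proof needs neither estimate.

These two results also do not cover the setting of Theorem 1. The first is specific to the sigmoid link. The second needs a finite cover of the log-probabilities, which need not exist when $\Phi(-r_{\max})=0$, even if $M$ and $\kappa$ are finite.

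### 4.3 Discussion of the Slackness Parameter

Zhan et al. (2023) state (2) for all $\delta\in(0,1]$. When $M=1$ and $\delta\to1$, their slackness tends to zero, and the confidence set can miss $r^\star$ with certainty.

**Proposition 1.** *For any constants $c_{\mathrm{MLE}},c>0$, there are $\delta\in(0,1)$ and an instance with $M=1$ satisfying Assumptions 1–3 on which Algorithm 1 with $\zeta=c_{\mathrm{MLE}}\log(M/\delta)$ violates (2) with probability one.*

The example is given in Appendix B. Some proviso in (2) is therefore unavoidable, although the threshold $1/2$ is only a convenience. For any fixed $\delta_0<1$, Eq. (1) yields (2) for all $M\ge1$ and $\delta\le\delta_0$, with $c_{\mathrm{MLE}}=2+1/\log(1/\delta_0)$. Eq. (1) itself holds without any proviso.

## 5 Conclusions

We have derived the main guarantee for FREEHAND from one likelihood inequality with an elementary proof. The simplification comes from keeping only the label that a reward overestimates, because passing to an upper bracket can only increase the error on that label. We have not revisited the lower bounds of Zhan et al. (2023) or their extensions to unknown transitions and action comparisons.

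## References

Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. arXiv:2006.10814.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054.

Chen, F., Jia, Z., Rakhlin, A., and Xie, T. (2025). Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268.

Christiano, P., Leike, J., Brown, T., Martic, M., Legg, S., and Amodei, D. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.

Ge, J., Tang, S., Fan, J., and Jin, C. (2023). On the provable advantage of unsupervised pretraining. arXiv:2303.01566.

Huang, R., Liang, Y., and Yang, J. (2023). Provably efficient UCB-type algorithms for learning predictive state representations. arXiv:2307.00405.

Kang, H. and Oh, M. (2025). Adversarial policy optimization for offline preference-based reinforcement learning. arXiv:2503.05306.

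Liu, Q., Chung, A., Szepesvári, C., and Jin, C. (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.

Liu, Z., Lu, M., Zhang, S., Liu, B., Guo, H., Yang, Y., Blanchet, J., and Wang, Z. (2024). Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. arXiv:2405.16436.

Ren, X. and Xie, T. (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.

Scheffé, H. (1947). A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics*, 18(3):434–438.

Tiapkin, D., Belomestny, D., Calandriello, D., Moulines, E., Naumov, A., Perrault, P., Valko, M., and Ménard, P. (2023). Demonstration-regularized RL. arXiv:2310.17303.

Uehara, M. and Sun, W. (2021). Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226.

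Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2):339–362.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

Xie, T., Foster, D. J., Krishnamurthy, A., Rosset, C., Awadallah, A., and Rakhlin, A. (2024). Exploratory preference optimization: Harnessing implicit Q\*-approximation for sample-efficient RLHF. arXiv:2405.21046.

Zhan, W., Uehara, M., Kallus, N., Lee, J. D., and Sun, W. (2023). Provable offline preference-based reinforcement learning. arXiv:2305.14816; *ICLR 2024*.

Zhan, W., Uehara, M., Sun, W., and Lee, J. D. (2022). PAC reinforcement learning for predictive state representations. arXiv:2207.05738.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210.

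Zhu, B., Jiao, J., and Jordan, M. I. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## Appendix A: Proof of Theorem 1

We first locate the confidence set and then apply pessimism.

**Step 1: The confidence set.** Both facts that we need about $\mathcal R$ come from the following lemma, proved in Appendix A.1.

**Lemma 1.** *With probability at least $1-\delta$, every $r\in\mathcal G$ satisfies*

$$
\ell(r)-\ell(r^\star)+\frac{N\|\Delta_r\|^2}{4\kappa^2}\le2\log(M/\delta)+1.\tag{3}
$$

Work on this event. The right side of (3) is at most $\zeta$, so taking $r=\hat r$ shows that $r^\star\in\mathcal R$. Every $r\in\mathcal R$ has $\ell(r)\ge\ell(\hat r)-\zeta\ge\ell(r^\star)-\zeta$, so (3) also gives $\|\Delta_r\|\le\kappa\sqrt{8\zeta/N}$ on $\mathcal R$.

**Step 2: Pessimism.** Using in turn $r^\star\in\mathcal R$, the choice of $\hat\pi$, and Definition 2, we obtain

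$$
V(\hat\pi,r^\star)\ \ge\ \min_{r\in\mathcal R}V(\hat\pi,r)\ \ge\ \min_{r\in\mathcal R}V(\pi_{\mathrm{tar}},r)\ \ge\ V(\pi_{\mathrm{tar}},r^\star)-C(\pi_{\mathrm{tar}})\,\kappa\sqrt{8\zeta/N}.
$$

The reference terms at the two ends cancel, which proves (1). If $M\ge2$ or $\delta\le1/2$, then $2\log(M/\delta)\ge2\log2>1$. Hence $\zeta=c_{\mathrm{MLE}}\log(M/\delta)$ is admissible for $c_{\mathrm{MLE}}\ge4$, and (2) follows. $\square$

### A.1 Proof of Lemma 1

Write $p=P_{r^\star}$, and fix a minimal family of $M$ brackets of width $1/N$. Each contains some $P_r$, so its upper function $g$ satisfies $g\ge0$ and $\sum_o g(o\mid x)\le1+1/N$. Define

$$
Y_g=\prod_{n=1}^N\sqrt{\frac{g(o^n\mid x^n)}{p(o^n\mid x^n)}},\qquad a_g(x)=\sum_{o}\sqrt{g(o\mid x)\,p(o\mid x)}.
$$

The denominators are almost surely positive, and independence gives $\mathbb E[Y_g]=(\mathbb E[a_g(x)])^N$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Y_g\le(M/\delta)(\mathbb E[a_g(x)])^N$ for all $M$ functions $g$.

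Now take any $r\in\mathcal G$, and choose one of these functions with $g\ge P_r$. Fix $x$. By Assumption 3 and the mean value theorem, $|P_r(1\mid x)-p(1\mid x)|\ge|\Delta_r(x)|/\kappa$. Both distributions sum to one, so $P_r$ exceeds $p$ by at least this amount at one of the two labels. At that label,

$$
\sqrt g-\sqrt p\ \ge\ \sqrt{P_r}-\sqrt p\ \ge\ \frac{P_r-p}{2}\ \ge\ \frac{|\Delta_r(x)|}{2\kappa},\tag{4}
$$

where the middle step uses $\sqrt{P_r}+\sqrt p\le2$. Keeping only that label's square in the identity below gives

$$
a_g(x)=\frac12\sum_o\Big(g+p-(\sqrt g-\sqrt p)^2\Big)\ \le\ 1+\frac1{2N}-\frac{\Delta_r(x)^2}{8\kappa^2}.\tag{5}
$$

Average (5) over $x$ and use $1+t\le e^t$. Since $P_r\le g$, on the event above we have

$$
\exp\Big(\frac{\ell(r)-\ell(r^\star)}{2}\Big)\ \le\ Y_g\ \le\ \frac M\delta\exp\Big(\frac12-\frac{N\|\Delta_r\|^2}{8\kappa^2}\Big).
$$

Taking logarithms proves (3). $\square$

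**Remark 1 (Empirical concentrability).** Zhan et al. (2023) also use a variant of Definition 2 in which $\|\Delta_r\|^2$ is replaced by $\frac1N\sum_n\Delta_r(x^n)^2$. Since (5) holds for each $x$, the same proof covers it. Apply Markov's inequality conditionally on $x^1,\dots,x^N$, so that the mean of $Y_g$ is $\prod_n a_g(x^n)$, and bound each factor by (5).

## Appendix B: Proof of Proposition 1

Take $N=H=r_{\max}=1$, one state, actions $\{0,1,2\}$ and the sigmoid link $\sigma$. Let $r^i(a)=\mathbf 1\{a=i\}$, $\mathcal G=\{r^0,r^1,r^2\}$ and $r^\star=r^2$. All label probabilities lie between the constants $\sigma(-1)$ and $\sigma(1)$. These form a bracket of width $2(\sigma(1)-\sigma(-1))<1$, so $M=1$.

Let $\mu_0$ play action $0$, let $\mu_1=\mu_{\mathrm{ref}}$ play action $1$, and let $\pi_{\mathrm{tar}}$ play action $2$. Then $\|\Delta_{r^0}\|=\|\Delta_{r^1}\|=1$, while $\Delta_{r^0}(2,1)=1$ and $\Delta_{r^1}(2,1)=2$. Hence $C(\pi_{\mathrm{tar}})=2$.

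Whichever label $o$ is observed, the likelihoods of $r^o$, $r^\star$ and $r^{1-o}$ are $\sigma(1)$, $1/2$ and $\sigma(-1)$, respectively. Choose $\delta<1$ so close to one that

$$
c_{\mathrm{MLE}}\log(1/\delta)<\log(2\sigma(1))\qquad\text{and}\qquad 4c\kappa^2\log(1/\delta)<1.
$$

The first condition forces $\mathcal R=\{r^o\}$, so $\hat\pi$ plays action $o$ and the left side of (2) equals one. The second condition makes the right side of (2) smaller than one. $\square$
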